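# Demiclosedness principles for asymptotically nonexpansive mappings and asymptotic pseudocontractions in renormed separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou asked for Banach space versions of his demiclosedness principle, and Wang and Xia gave one for spaces with a weakly sequentially continuous duality mapping. We study the question up to equivalent renorming. We show that every separable real Banach space has an equivalent norm for which every asymptotically nonexpansive self-mapping $T$ of a nonempty bounded closed convex set has two properties: $I-T$ is demiclosed at zero, and $T$ has a fixed point if the set is weakly compact. For the same norm, demiclosedness holds for uniformly continuous asymptotic pseudocontractions, provided that the space is reflexive or the mapping has a fixed point. A hybrid projection method converges strongly for these mappings when the domain is weakly compact and a fixed point exists. All classes of mappings refer to the new norm.

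**MSC:** 47H10; 47H09; 46B03.

**Keywords:** demiclosedness principle, asymptotically nonexpansive mapping, asymptotic pseudocontraction, equivalent norm, fixed point property

## 1 Introduction

Zhou [1] proved a demiclosedness principle for asymptotic pseudocontractions in Hilbert spaces and asked for extensions to Banach spaces. The known answers impose strong geometric conditions on the space. We ask which spaces support such a principle once an equivalent norm may be chosen. There are two aims.

- The first is to construct, on **every separable Banach space**, an equivalent norm for which asymptotically nonexpansive mappings obey the demiclosedness principle and have fixed points on weakly compact convex sets.
- The second is to prove Zhou's principle for the same norm on **every separable reflexive space**, with uniform continuity replacing his uniform Lipschitz condition. Reflexivity is not needed if the mapping has a fixed point.

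Let $C$ be a nonempty subset of a real Banach space, and let $J$ be the normalized duality mapping. A mapping $T:C\to C$ is *asymptotically nonexpansive* (Goebel and Kirk [2]) if there are $k_n\to1$ such that
$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad(x,y\in C,\ n\ge1).$$
It is an *asymptotic pseudocontraction* (Schu [3]) if there are $k_n\to1$ such that, for all $x,y\in C$ and $n\ge 1$, some $f\in J(x-y)$ satisfies
$$\langle T^nx-T^ny,f\rangle\le k_n\|x-y\|^2 .$$
We say that $I-T$ is *demiclosed at zero* if $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$ imply $Tx=x$.

Wang and Xia answered Zhou's question as follows.

**Theorem 1.1** [4] *In a smooth reflexive space whose duality mapping is weakly sequentially continuous, $I-T$ is demiclosed at zero for every uniformly Lipschitzian asymptotic pseudocontraction $T$ of a bounded closed convex set.*

For asymptotically nonexpansive mappings, demiclosedness was proved by Xu [5] in uniformly convex spaces and by Lin, Tan and Xu [6] under a locally uniform Opial condition; see also [7]. Fixed points exist under uniform convexity [2], uniform normal structure [8], and related geometric hypotheses [9].

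For nonexpansive mappings, van Dulst showed that no hypothesis beyond separability is needed if the norm may be changed.

**Theorem 1.2** [10] *Every separable Banach space has an equivalent norm satisfying Opial's condition. For this norm, nonexpansive mappings obey the demiclosedness principle and have fixed points on nonempty weakly compact convex sets.*

Recent preprints obtain fixed points of nonexpansive mappings in every reflexive space [11], and on weakly compact convex sets in every space isomorphic to $c_0$ [12]. These theorems do not cover asymptotically nonexpansive mappings. Nor does the proof of Theorem 1.2: Opial's condition leads only to $T^nx\rightharpoonup x$, while one needs convergence in norm.

We close this gap by adding to the norm the seminorms $V_r$, which measure the sum of the norms of $r$ disjoint pieces of a vector. If $T^nx$ does not converge to $x$, then $V_r$ must grow at a definite linear rate in $r$ along certain families of orbits. We then show that taking midpoints halves this rate.

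Several ingredients have predecessors. Tail projections were used by van Dulst [10], and seminorms like $V_r$ occur in Schlumprecht's work on distortion [13]. Odell and Schlumprecht [14] summed countably many norms so that an asymptotic equality passes to each summand. Splitting a metric midpoint by projections goes back to Maurey [15] and Lin [16].

## 2 Preliminaries

We now construct the norm and establish its properties. Throughout, $E$ is a separable real Banach space and $F(T)$ is the set of fixed points of $T$. We write $\operatorname{LIM}$ for the limit in the index $j$ along a fixed free ultrafilter on $\mathbb N$.

**Definition 2.1** [17] *A mapping $T:C\to C$ is asymptotically nonexpansive in the intermediate sense if there are $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ and*
$$\|T^nx-T^ny\|\le\|x-y\|+\varepsilon_n\qquad(x,y\in C,\ n\ge1).\tag{1}$$

An asymptotically nonexpansive mapping of a bounded set satisfies (1) and is uniformly continuous.

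We use two known results.

**Lemma 2.1** *$E$ is isomorphic to a subspace of a Banach space $Z$ with a Schauder basis, for instance $C[0,1]$. If $E$ is reflexive, $Z$ can be chosen reflexive (Zippin [18]).*

**Lemma 2.2** [19] *Let $C$ be a nonempty closed convex subset of a Banach space, let $S:C\to C$ be continuous, and let $\kappa<1$. Suppose that for all $x,y\in C$ some $f\in J(x-y)$ satisfies $\langle Sx-Sy,f\rangle\le\kappa\|x-y\|^2$. Then $S$ has a unique fixed point.*

Fix $Z\supseteq E$ as in Lemma 2.1, reflexive if $E$ is. Let $e_i^*$ be the coordinate functionals. For an interval $S\subseteq\mathbb N$, possibly empty or infinite, let $P_S$ be the coordinate projection. Put $P_l=P_{[1,l]}$ and $Q_l=I-P_l$, so that $Q_0=I$. Taking the supremum of the norms of the vectors $P_Sx$ gives an equivalent norm $|\cdot|$ on $Z$ with
$$|P_Sx|\le|x|\quad\text{for every interval }S.$$

**Definition 2.2** *A sequence in $Z$ is null if it is bounded and each of its coordinates tends to zero. We put $V_0=0$ and, for $r\ge1$,*
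$$V_r(x)=\sup\Big\{\sum_{i=1}^r|P_{S_i}x| : S_1,\dots,S_r\text{ pairwise disjoint intervals}\Big\}.$$

Weakly null sequences are null. The converse holds when $Z$ is reflexive.

**Lemma 2.3** *The $V_r$ form an increasing sequence of seminorms, with the following properties for all $x\in Z$ and $l,r,s\ge0$.*

(a) $V_1(x)=|x|$, $V_r(x)\le r|x|$, *and* $V_r(P_Sx)\le V_r(x)$ *for every interval* $S$.

(b) $V_r(x)\le\max_{i+i'=r+1}\,[V_i(P_lx)+V_{i'}(Q_lx)]$.

(c) *If $\{z_j\}$ is null, then* $V_r(x)+\operatorname{LIM}V_s(z_j)\le\operatorname{LIM}V_{r+s}(x+z_j)$.

(d) $V_r(x)/r\to0$ *as* $r\to\infty$.

*Proof.* The first assertion and (a) follow from the definition. Among disjoint intervals, at most one contains both $l$ and $l+1$. Cutting that interval in two gives (b).

For (c), the vectors $P_l(x+z_j)-x$ and $Q_l(x+z_j)-z_j$ have norm at most $|Q_lx|+|P_lz_j|$. Hence
$$\begin{aligned}V_{r+s}(x+z_j)&\ge V_r(P_l(x+z_j))+V_s(Q_l(x+z_j))\\&\ge V_r(x)+V_s(z_j)-(r+s)(|Q_lx|+|P_lz_j|).\end{aligned}$$
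Take $\operatorname{LIM}$ and then let $l\to\infty$.

Finally, $V_r(x)\le l|x|+r|Q_lx|$ for every $l$, which gives (d). ∎

In the reflexive case we need one more family of seminorms. Let $W=\{w\in Z:|w|\le1\}$ carry the weak topology, so that $W$ is compact and metrizable. Let $\mathcal P$ be the set of strictly positive continuous functions on $W$, and fix a countable uniformly dense subset $\mathcal G$ of $\mathcal P$.

**Definition 2.3** *If $E$ is reflexive and $g\in\mathcal P$, put*
$$p_g(x)=\inf\Big\{\sum_i t_i\,g(w_i): x=\sum_i t_iQ_{l_i}w_i\Big\},$$
*where the sums are finite, $t_i\ge0$, $l_i\ge0$ and $w_i\in W$.*

The functional $p_g$ is sublinear and satisfies
$$(\min g)|x|\le p_g(x)\le(\max g)|x|,\qquad p_g(Q_lx)\le p_g(x).$$

**Lemma 2.4** *Let $\psi$ be one of the functions $V_r$, $|e_i^*|$, $p_g$ or $x\mapsto p_g(-x)$. For every $x\in Z$ and every null sequence $\{z_j\}$,*
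$$\operatorname{LIM}\psi(x+z_j)\ge\max\{\psi(x),\ \operatorname{LIM}\psi(z_j)\}.\tag{2}$$

*Proof.* For $V_r$, use Lemma 2.3(c) with one index equal to zero. For $|e_i^*|$ the assertion is clear. For $p_g$, the first bound follows from weak lower semicontinuity. The second follows from
$$p_g(z_j)\le p_g(Q_l(x+z_j))+(\max g)(|Q_lx|+|P_lz_j|)$$
and $p_g(Q_l(x+z_j))\le p_g(x+z_j)$. Changing signs gives the last case. ∎

**Definition 2.4** *Let $\psi_1,\psi_2,\dots$ enumerate the seminorms $V_r$ $(r\ge1)$ and $|e_i^*|$ $(i\ge1)$, together with the seminorms $x\mapsto p_g(x)+p_g(-x)$ $(g\in\mathcal G)$ if $E$ is reflexive. Choose $c_i>0$ with $c_i\psi_i\le2^{-i}|\cdot|$, and put*
$$\|x\|=\Big(\sum_{i=1}^\infty c_i^2\,\psi_i(x)^2\Big)^{1/2}.\tag{3}$$

Since $V_1=|\cdot|$ occurs in the list, (3) is an equivalent norm on $Z$, and hence on $E$. **From now on $E$ carries this norm.**

For $y,u,v\in Z$ and a null sequence $z=\{z_j\}$, write
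$$\Delta(y,z)=\operatorname{LIM}\|y+z_j\|^2-\operatorname{LIM}\|z_j\|^2,$$
$$D(u,v)=2\|u\|^2+2\|v\|^2-\|u+v\|^2 .$$

**Lemma 2.5** *The norm (3) has the following properties.*

(a) *$\Delta(y,z)\ge0$, and for every $i$,*
$$0\le\operatorname{LIM}\psi_i(y+z_j)-\operatorname{LIM}\psi_i(z_j)\le c_i^{-1}\Delta(y,z)^{1/2}.$$
*In particular, $\Delta(y_m,z)\to0$ implies that $\{y_m\}$ is null.*

(b) *There are $\gamma_i>0$ such that $D(u,v)\ge\gamma_i\,e_i^*(u-v)^2$, so the norm is strictly convex. If $D(u_j,v_j)\to0$, then for each $r$ both $V_r(u_j)$ and $V_r(v_j)$ equal $\frac12V_r(u_j+v_j)+o(1)$.*

(c) *If $\{z_j\}$ is null and $\limsup\|x+z_j\|\le\|x\|$, then $z_j\to0$.*

(d) *If $\limsup\|w_j-a\|$ and $\limsup\|w_j-b\|$ are both at most $\frac12\|a-b\|$, then $w_j\to\frac12(a+b)$.*

*Proof.* The series in (3) converges uniformly on bounded sets, so it commutes with $\operatorname{LIM}$.

(a) By (2), every $\psi_i$ makes a nonnegative contribution to $\Delta(y,z)$. The estimate follows from $(\alpha-\beta)^2\le\alpha^2-\beta^2$ for $\alpha\ge\beta\ge0$. If $\Delta(y_m,z)\to0$, then $\{y_m\}$ is bounded, and the estimate for the coordinate seminorms shows that it is null.

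(b) For any seminorm $\psi$,
$$2\psi(u)^2+2\psi(v)^2-\psi(u+v)^2\ge(\psi(u)-\psi(v))^2+(\psi(u)+\psi(v)-\psi(u+v))^2.$$
For $\psi=|e_i^*|$ the left side equals $e_i^*(u-v)^2$. Both assertions follow by summation.

(c) Otherwise we may pass to a subsequence with $|z_j|\ge\delta>0$. The hypothesis and (2) force $\operatorname{LIM}\psi_i(x+z_j)=\psi_i(x)$ for every $i$. By Lemma 2.3(c), $V_{r+1}(x)\ge V_r(x)+\delta$ for all $r$. This contradicts Lemma 2.3(d).

(d) We have $D(w_j-a,b-w_j)\to0$, so $z_j=w_j-\frac12(a+b)$ is null by (b). Apply (c) with $x=\frac12(b-a)$. ∎

In the reflexive case, the last conclusion of (a) improves to convergence in norm.

**Lemma 2.6** *Let $E$ be reflexive and let $z=\{z_j\}$ be null. If $\Delta(y_m,z)\to0$, then $y_m\to0$.*

*Proof.* Suppose, after passing to a subsequence, that $|y_m|\ge2\delta>0$. The sequence $\{y_m\}$ is null, so for each $l$ we have $|Q_ly_m|>\delta$ for all large $m$.

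Put $h(g)=\operatorname{LIM}p_g(z_j)$. Lemmas 2.4 and 2.5(a) give
$$\lim_{m\to\infty}\operatorname{LIM}p_g(y_m+z_j)=h(g)\tag{4}$$
for $g\in\mathcal G$. If $(1-\eta)g\le g'\le(1+\eta)g$, the same inequalities hold between $p_g$ and $p_{g'}$. Hence (4) holds for every $g\in\mathcal P$.

Let $\mathcal M$ be the set of finite positive Borel measures $\nu$ on $W$ such that
$$\int g\,d\nu\ge h(g)\quad\text{for all }g\in\mathcal P.$$
Give it the weak\* topology. It is closed in the locally compact cone of positive measures, so it is a Baire space. Put
$$\mathcal M_l=\Big\{\nu\in\mathcal M:\int|Q_lw|\,d\nu(w)>\delta\Big\}.$$
This set is convex and is stable under the addition of positive measures. It is open in $\mathcal M$, because $|Q_lw|$ is the increasing limit, as $K\to\infty$, of the continuous functions $|P_KQ_lw|$.

We claim that
$$\inf_{\nu\in\mathcal M_l}\int g\,d\nu\le h(g)\qquad(g\in\mathcal P).\tag{5}$$
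Given $\eta>0$, choose $m$ with $|Q_ly_m|>\delta$ and $\operatorname{LIM}p_g(y_m+z_j)<h(g)+\eta$. For each $j$, choose a representation
$$y_m+z_j=\sum_i t_iQ_{l_i}w_i\quad\text{with}\quad \sum_i t_ig(w_i)\le p_g(y_m+z_j)+1/j,$$
and let $\nu_j$ place mass $t_i$ at $w_i$. Since $\min g>0$, the total masses are bounded. Let $\nu$ be the weak\* limit of $\nu_j$ along the ultrafilter. Then $\int g\,d\nu\le h(g)+\eta$.

For each $g'\in\mathcal P$, the definition of $p_{g'}$ and (2) give
$$\int g'\,d\nu\ge\operatorname{LIM}p_{g'}(y_m+z_j)\ge h(g').$$
Thus $\nu\in\mathcal M$. The representation also gives
$$|P_KQ_l(y_m+z_j)|\le\int|P_KQ_lw|\,d\nu_j(w).$$
Taking $\operatorname{LIM}$ and then letting $K\to\infty$, we obtain $\delta<|Q_ly_m|\le\int|Q_lw|\,d\nu$. This proves (5), and shows that $\mathcal M_l$ is nonempty.

Next, $\mathcal M_l$ is dense in $\mathcal M$. Otherwise the Hahn–Banach theorem gives $\nu_0\in\mathcal M$ and $g\in C(W)$ with
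$$\int g\,d\nu_0<\inf_{\nu\in\mathcal M_l}\int g\,d\nu .$$
Since arbitrary positive point masses may be added to $\nu$, we must have $g\ge0$. Adding a small positive constant preserves the strict inequality, so we may assume $g\in\mathcal P$. Then (5) contradicts $\nu_0\in\mathcal M$.

By Baire's theorem, some $\nu$ belongs to every $\mathcal M_l$. But $\int|Q_lw|\,d\nu\to0$ by dominated convergence, a contradiction. ∎

The last lemma replaces the uniform Lipschitz condition.

**Lemma 2.7** *Let $C\subseteq E$ be nonempty, bounded, closed and convex, and let $T:C\to C$ be a continuous asymptotic pseudocontraction. If $k_m<2$, then for each $x\in C$ there is a unique $R_mx\in C$ with $2R_mx=x+T^mR_mx$, and*
$$(2-k_m)\|R_mx-v\|\le\|x-v\|+\|v-T^mv\|\qquad(v\in C).\tag{6}$$
*If $R_mx\to x$, then $Tx=x$. Moreover, $F(T)$ is closed and convex.*

*Proof.* Lemma 2.2 applied to $u\mapsto\frac12(x+T^mu)$ gives $u=R_mx$. To obtain (6), pair the identity
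$$2(u-v)=(x-v)+(T^mu-T^mv)+(T^mv-v)$$
with the functional in $J(u-v)$ supplied by the hypothesis on $T$.

Let $F^*$ be the set of $a\in C$ for which there are $v_m\in C$ with $v_m\to a$ and $T^mv_m\to a$. It contains $F(T)$ and every $x$ with $R_mx\to x$. By continuity, $T(F^*)\subseteq F^*$. Taking $v=v_m$ in (6) gives
$$\limsup_m\|R_mu-a\|\le\|u-a\|\qquad(u\in C,\ a\in F^*).$$
By Lemma 2.5(d), $F^*$ contains the midpoint of any two of its points.

Let $x\in F^*$, $d=Tx-x$ and $t=2^{-i}$. Then $x_t=x+td\in F^*$. Let $\{v_m\}$ and $\{u_m\}$ be sequences showing that $x$ and $x_t$, respectively, belong to $F^*$. Choose $f_m\in J(u_m-v_{m+1})$ with
$$\langle T^{m+1}u_m-T^{m+1}v_{m+1},f_m\rangle\le k_{m+1}\|u_m-v_{m+1}\|^2 .$$
Since $u_m-v_{m+1}\to td$, we have $\|f_m\|\to t\|d\|$ and $\langle d,f_m\rangle\to t\|d\|^2$. The vector on the left tends to $d+(Tx_t-Tx)$. Therefore
$$\|d\|^2-\|d\|\,\|Tx_t-Tx\|\le t\|d\|^2 .$$
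Letting $i\to\infty$ gives $d=0$.

Thus $F^*=F(T)$. This set is closed and contains midpoints, so it is convex. ∎

## 3 Main results

**Theorem 3.1 (Demiclosedness principle)** *Let $E$ be any separable real Banach space, equipped with the equivalent norm (3). Let $C\subseteq E$ be nonempty, bounded, closed and convex, and let $T:C\to C$ be asymptotically nonexpansive in the intermediate sense.*

(i) *Let $x\in C$ and $\{u_j\}\subseteq C$. If $\{T^nu_j-x\}_j$ is null for every fixed $n\ge0$, then $T^kx\to x$ in norm.*

(ii) *If $T$ is uniformly continuous, in particular if $T$ is asymptotically nonexpansive, then $I-T$ is demiclosed at zero.*

*Proof.* In proving (i), we may translate so that $x=0$. Say that a sequence $\{u_j\}\subseteq C$ *has slope* $\theta\ge0$ if $\{T^nu_j\}_j$ is null for every $n\ge0$ and there is a constant $A$ such that
$$\limsup_jV_r(T^nu_j)\le A+\theta r\qquad\text{for all }n,r\ge0.\tag{7}$$
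The given sequence has slope $\theta_0=\sup_{u\in C}|u|$.

We shall twice use an elementary observation. If $d_n\ge0$ and $d_{n+k}\le d_n+\varepsilon_k$ for all $n$ and all $k\ge1$, then $\{d_n\}$ converges, because $\limsup d_n\le\inf d_n$.

The argument has four steps.

**Step 1.** *If some sequence has slope $\theta$, then $\limsup_k|T^k0|\le\theta$.*

Let $\{u_j\}$ be such a sequence. Put $y_k=T^k0$ and $\rho_n=\operatorname{LIM}\|T^nu_j\|$. By Lemma 2.5(a) and (1),
$$\rho_{n+k}\le\operatorname{LIM}\|T^{n+k}u_j-y_k\|\le\rho_n+\varepsilon_k .$$
Hence $\{\rho_n\}$ converges, and
$$0\le\Delta\big(-y_k,\{T^{2k}u_j\}_j\big)\le(\rho_k+\varepsilon_k)^2-\rho_{2k}^2\to0 .$$

Put $\beta_r(k)=\operatorname{LIM}V_r(T^{2k}u_j)$. For fixed $r\ge1$, Lemmas 2.3(c) and 2.5(a) give, as $k\to\infty$,
$$|y_k|+\beta_{r-1}(k)\le\operatorname{LIM}V_r(T^{2k}u_j-y_k)\le\beta_r(k)+o(1).$$
Sum over $r=1,\dots,R$ and use (7). This yields $R\limsup_k|y_k|\le A+\theta R$. Now let $R\to\infty$.

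**Step 2.** *Construction of a new sequence from a sequence $\{u_j\}$ of slope $\theta$.*

For each $j$, choose first $l_j$ and then $j'>j$ so large that the points $a_j^n=T^nu_j$ and $b_j^n=T^nu_{j'}$ satisfy
$$|Q_{l_j}a_j^n|+|P_{l_j}b_j^n|\le1/j\qquad(0\le n\le j).\tag{8}$$
Put $d_n=\operatorname{LIM}\|a_j^n-b_j^n\|$. By (1), $d_{n+k}\le d_n+\varepsilon_k$, so $d_n$ converges to some $d$.

For each $p\ge1$, choose $j=j(p)\ge3p$ such that, for all $n\le3p$ and $r\le p$,
$$\begin{gathered}\big|\,\|a_j^n-b_j^n\|-d_n\big|\le1/p,\qquad |P_pa_j^n|+|P_pb_j^n|\le1/p,\\ \max\{V_r(a_j^n),V_r(b_j^n)\}\le A+1+\theta r.\end{gathered}\tag{9}$$
This is possible because the first condition holds on a set in the ultrafilter, and the others hold for all large $j$. Define
$$w_p=T^p\Big(\frac{a_{j(p)}^p+b_{j(p)}^p}{2}\Big)\in C .$$

**Step 3.** *The sequence $\{w_p\}$ has slope $\theta/2$.*

Fix $n\ge0$. For $p\ge n$, write
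$$a=a_{j(p)}^{2p+n},\qquad b=b_{j(p)}^{2p+n},\qquad c=T^nw_p,\qquad l=l_{j(p)}.$$
All limits in this step are taken as $p\to\infty$.

By (9), $\|a-b\|\to d$. Applying (1) to $T^{p+n}$ gives
$$\max\{\|c-a\|,\|c-b\|\}\le\tfrac12\|a_{j(p)}^p-b_{j(p)}^p\|+\varepsilon_{p+n}\to d/2 .$$
Thus $D(c-a,b-c)\to0$. By Lemma 2.5(b), $2c-a-b$ is null as a sequence in $p$. By (9), so are $a$ and $b$. Hence $\{T^nw_p\}_p$ is null.

By (8), $Q_la\to0$ and $P_lb\to0$. For each fixed $s$, Lemma 2.3(a),(b) and (9) therefore give
$$\begin{aligned}V_s(a-b)&\le\max_{i+i'=s+1}[V_i(a)+V_{i'}(b)]+o(1)\\&\le2(A+1)+\theta(s+1)+o(1).\end{aligned}$$
By Lemma 2.5(b),
$$\max\{V_s(c-a),V_s(c-b)\}\le A+1+\tfrac\theta2(s+1)+o(1).\tag{10}$$
Now
$$P_lc=P_l(c-b)+P_lb,\qquad Q_lc=Q_l(c-a)+Q_la .$$
So the right side of (10) also bounds $V_s(P_lc)$ and $V_s(Q_lc)$. A second use of Lemma 2.3(b) gives
$$\limsup_pV_r(T^nw_p)\le2(A+1)+\tfrac\theta2(r+3).$$
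This is (7) with slope $\theta/2$ and constant $2A+2+3\theta/2$, which depends on neither $n$ nor $r$.

**Step 4.** *Conclusion.*

By Steps 2 and 3, there are sequences of slope $2^{-m}\theta_0$ for every $m$. Step 1 gives $T^k0\to0$, which proves (i).

For (ii), let $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$. Then $x\in C$. Uniform continuity gives $T^nx_j-x_j\to0$ for each fixed $n$, so $T^nx_j\rightharpoonup x$. By (i), $T^kx\to x$. Continuity now gives $Tx=\lim_k T^{k+1}x=x$. ∎

**Remark 3.1** *Theorem 3.1 cannot be deduced from [5] or [6] by renorming. Under any equivalent norm, a space containing $c_0$ has a normalized weakly null sequence with $\lim_m\lim_j\|z_m+z_j\|=1$ (see [14]). This excludes both uniform convexity and the locally uniform Opial condition. Theorem 3.1 nevertheless applies to $c_0$ and $C[0,1]$.*

**Theorem 3.2** *Let $E$ be any separable real Banach space, equipped with the norm (3), and let $C\subseteq E$ be nonempty, weakly compact and convex. If $T:C\to C$ is continuous and asymptotically nonexpansive in the intermediate sense, then $F(T)$ is nonempty, closed and convex. Every commuting family of such mappings has a common fixed point.*

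*Proof.* Fix $x_0\in C$. The continuous convex function
$$\rho(u)=\limsup_n\|u-T^nx_0\|$$
attains its minimum $\rho_0$ on $C$ at some point $x$. By (1), $\rho(T^kx)\le\rho_0+\varepsilon_k$.

Apply Lemma 2.5(b) to $x-T^nx_0$ and $T^kx-T^nx_0$, and take upper limits in $n$. Since $\frac12(x+T^kx)\in C$, we obtain
$$4\rho_0^2+\gamma_i\,e_i^*(T^kx-x)^2\le2\rho_0^2+2(\rho_0+\varepsilon_k)^2 .$$
Thus $\{T^kx-x\}$ is null. Theorem 3.1(i), with $u_j=T^jx$, gives $T^kx\to x$. Hence $Tx=x$.

If $a,b\in F(T)$ and $u=\frac12(a+b)$, then $T^ku\to u$ by (1) and Lemma 2.5(d). So $u\in F(T)$, and the closed set $F(T)$ is convex.

Every mapping that commutes with $T$ leaves $F(T)$ invariant. By induction, each finite commuting family has a nonempty closed convex set of common fixed points. Weak compactness gives the general case. ∎

**Theorem 3.3** *Let $E$ be a separable real Banach space, equipped with the norm (3). Let $C\subseteq E$ be nonempty, bounded, closed and convex, and let $T:C\to C$ be a uniformly continuous asymptotic pseudocontraction. If $E$ is reflexive, or if $F(T)\ne\emptyset$, then $I-T$ is demiclosed at zero.*

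*Proof.* Let $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$. Then $x\in C$, and $x_j-T^mx_j\to0$ for each fixed $m$. Put $z_j=x-x_j$ and, for large $m$, $y_m=R_mx-x$. Taking $v=x_j$ in (6) gives
$$(2-k_m)\operatorname{LIM}\|y_m+z_j\|\le\operatorname{LIM}\|z_j\| .$$
Hence $\Delta(y_m,z)\to0$, and $\{y_m\}$ is null by Lemma 2.5(a).

If $E$ is reflexive, Lemma 2.6 gives $y_m\to0$. If instead $T$ has a fixed point $q$, then (6) with $v=q$ gives
$$\limsup_m\|(x-q)+y_m\|\le\|x-q\|,$$
and $y_m\to0$ by Lemma 2.5(c).

In both cases $R_mx\to x$, so $Tx=x$ by Lemma 2.7. ∎

We finish with a strong convergence theorem. The scheme is a shrinking form of the hybrid method of Matsushita and Takahashi [20]; Dehghan [21] studied such a method for asymptotically nonexpansive mappings in uniformly convex spaces. Write $\Pi_K$ for the nearest point mapping onto a nonempty weakly compact convex set $K$. It is well defined because the norm is strictly convex.

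**Theorem 3.4** *Let $E$ be a separable real Banach space, equipped with the norm (3), and let $C\subseteq E$ be weakly compact and convex. Let $T:C\to C$ be a uniformly continuous asymptotic pseudocontraction with $F(T)\neq\emptyset$. Given positive numbers $t_n\to0$, define*
$$\begin{cases}x_0=x\in C,\quad C_0=C,\\ C_{n+1}=\overline{\operatorname{co}}\,\{z\in C_n:\|z-Tz\|\le t_n\|x_n-Tx_n\|\},\\ x_{n+1}=\Pi_{C_{n+1}}x .\end{cases}$$
*Then $\{x_n\}$ converges strongly to $\Pi_{F(T)}x$.*

*Proof.* **Step 1.** *The projections are well defined.*

By Lemma 2.7, $F(T)$ is closed and convex. By induction, the $C_n$ are decreasing weakly compact convex sets containing $F(T)$.

**Step 2.** $\bigcap_nC_n=F(T)$.

Let $u\in\bigcap_nC_n$ and $f\in E^*$. By the definition of $C_{n+1}$, there are $z_n\in C$ with
$$\|z_n-Tz_n\|\le t_n\operatorname{diam}C,\qquad f(z_n)\ge f(u)-1/n.$$
A subsequence converges weakly to some $z$, and $z\in F(T)$ by Theorem 3.3. Thus $f(u)\le\sup_{F(T)}f$ for every $f$. The separation theorem gives $u\in F(T)$.

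**Step 3.** $x_n\to w:=\Pi_{F(T)}x$.

Since $w\in C_n$, we have $\|x_n-x\|\le\|w-x\|$. Every weak cluster point $u$ of $\{x_n\}$ lies in $F(T)$ by Step 2 and satisfies $\|u-x\|\le\|w-x\|$. Hence $u=w$, and $x_n\rightharpoonup w$. Lemma 2.5(c) gives $x_n\to w$. ∎

**Remark 3.2** *Separability cannot be dropped from Theorems 3.1–3.3. For uncountable $\Gamma$, every renorming of $\ell_\infty(\Gamma)$ contains $\ell_\infty$ isometrically [22]. It therefore contains Alspach's fixed point free nonexpansive example on a weakly compact convex set [23]. It also contains the unit ball of $c_0$, on which*
$$T(x_1,x_2,\dots)=\big(\sup_{i\ge2}|x_i|,\,x_2,x_3,\dots\big)$$
*is nonexpansive. The fixed points $e_1+e_n$ of this mapping converge weakly to $e_1$, which is not fixed.*

**Remark 3.3** *As in Theorem 1.2, one norm serves all domains and mappings, but the classes of mappings depend on that norm. We make no claim about mappings that are asymptotically nonexpansive only for the original norm. We also leave open whether Theorem 3.3 holds in every separable space without assuming a fixed point.*
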